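# The Critical Dimension of Quick-Draw Bandits: When Inverse-Distance Weights Find the Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret analyses of kernel-smoothing bandit policies usually assume that distant observations have negligible weight. The weights in the Quick-Draw policy of Everett et al. decay only as the inverse square of distance. Playing bad arms can therefore lower both the estimate and the uncertainty at the best arm. We ask on which arm spaces such a policy can learn Lipschitz payouts.

We show that the critical dimension is two. Below it, Quick-Draw attains the minimax rate $\tilde O(T^{(d+1)/(d+2)})$, even though its confidence intervals can be wrong. In dimension two its regret is $O(T^{1-c})$. On a general compact space, it can be tuned to sublinear regret under every bi-Lipschitz equivalent metric if and only if the space has zero Riesz 2-capacity. On Euclidean cubes of dimension at least four, every tuning has linear regret. For the non-stationary policy, the critical dimension drops to one. The stationary results extend to any tail exponent, which yields a simple repair in every dimension.

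## 1 Introduction

In a Lipschitz bandit problem, the arms form a compact metric space $(\mathcal X,D)$ of diameter at most 1. In round $t$, a policy selects $x_t$ and observes $y_t\in[0,1]$, whose conditional mean is $\mu(x_t,t)$. The unknown function $\mu$ is fixed in advance and satisfies
$$|\mu(x,t)-\mu(x',t')|\le D(x,x')+v|t-t'|.$$
The environment is stationary when $v=0$. Let $x_t^*$ be a best arm in round $t$, with mean $\mu_t^*$. We write $\Delta(x,t)=\mu_t^*-\mu(x,t)$ and $\Delta_t=\Delta(x_t,t)$. The cumulative regret is $R_T=\sum_{t\le T}\Delta_t$.

Everett et al. [1] proposed Quick-Draw as a fast policy for problems with too many arms to enumerate. Each observation contributes a Gaussian likelihood whose variance grows quadratically with distance. Multiplying these likelihoods gives an inverse-square weighted average and an uncertainty radius.

Whether this policy has sublinear regret has remained open. The bound stated in [1] is $\tilde O(C^2\sqrt T)$, where $C^2=\rho^2+\ell_x^{-2}$. Its hypothesis $\ell_x\le(T_{\max}-\rho^2)^{-1/2}$ forces $C^2\ge T_{\max}$, so the bound exceeds $T$. A uniform $\tilde O(\sqrt T)$ bound is also ruled out by the $\Omega(T^{2/3})$ lower bound on an interval [2]. No bound is given in [1] for the non-stationary policy.

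The difficulty comes from the tails of the weights. Many distant observations can make an arm look both poor and well explored, although nothing near it has been played. The policy can thus hide the best arm from itself. We ask which spaces allow this to happen.

Table 1 summarizes our answers for cubes. The positive results use a feedback effect: bad arms can bias the best arm only to the extent that they are played, and the index limits those plays.

| Dimension | Stationary policy | Non-stationary policy |
|---|---|---|
| 1 | $\tilde\Theta(T^{2/3})$ | long-run average regret $O(v^c)$ |
| 2 | $O(T^{1-c})$ | linear, for an equivalent metric |
| 3 | linear, for an equivalent metric | linear, for an equivalent metric |
| $\ge4$ | linear, for the Euclidean metric | linear, for the Euclidean metric |

*Table 1: Worst-case regret of the best tuning of Quick-Draw on a cube.*

## 2 Review of Existing Methods

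The minimax regret for Lipschitz bandits on a $d$-dimensional cube is $\tilde\Theta(T^{(d+1)/(d+2)})$. It is attained by discretization, zooming and tree search [2–4]. Non-stationary Lipschitz bandits are treated in [5]. These works provide our benchmark.

Kernel regression was combined with an upper confidence bound in [6]. The finite-time analysis of Domingues et al. [7] requires Gaussian tails. Zhu et al. [8] study an index of nearly the same form as Quick-Draw, but assume compact support. Loh et al. [9] use Gaussian weights with Thompson sampling. Inverse-distance exploration appears in global optimization in [10]. We know of no earlier minimax guarantee for this index with polynomial tails, and no characterization of the spaces on which it works. Whether valid confidence sets are needed has also been asked for linear bandits [11].

With data collected in advance, inverse-distance weighting is Shepard's method [12], and the comparison of its exponent $p$ with the dimension $d$ is classical. The usual error bounds reach Lipschitz accuracy, up to logarithms, only for $p\ge d+1$, and are logarithmic at $p=d$ [13]. Consistency at $p=d$ with noisy data is due to [14]. Our bandit guarantees are stronger than these rates suggest: any $p>d$ is minimax optimal, and $p=d$ gives a polynomial rate.

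We borrow several ideas from potential theory. These are capacity, the minimum principle for superharmonic functions and Ugaheri's nearest-point argument [15], as well as the three-point ("3G") inequality for quasi-metric kernels [16].

## 3 The Quick-Draw Policy and Its Tail Exponent

### 3.1 Stationary reward setting

For an exponent $p>0$ and a bandwidth $h>0$, let
$$k(x,x')=\big(1+D(x,x')^2/h^2\big)^{-p/2},\qquad W_t(x)=\sum_{s<t}k(x,x_s).$$
The estimate and the index are
$$\hat\mu_t(x)=\frac{\sum_{s<t}k(x,x_s)y_s}{W_t(x)},\qquad I_t(x)=\hat\mu_t(x)+\frac{\beta_t}{\sqrt{W_t(x)}}.$$
The first arm is arbitrary. For $t\ge2$, the policy plays a maximizer of $\min(I_t,1)$ over $\mathcal X$.

### 3.2 Non-stationary reward setting

The non-stationary policy uses the same formulas on $\mathcal Z=\mathcal X\times\mathbb R$, with distance
$$\bar D\big((x,t),(x',t')\big)=\sqrt{D(x,x')^2+(t-t')^2/M^2}.$$
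Writing $z_s=(x_s,s)$, the weight of observation $s$ at arm $x$ in round $t$ is $k((x,t),z_s)$. The stationary policy is the case $M=\infty$, in which we identify $\mathcal Z$ with $\mathcal X$.

### 3.3 Interpreting the hyperparameters

The policy of [1] is the case $p=2$. In its notation, $h=\rho\ell_x$, $\beta_t=\rho\gamma_t$ and $M=\ell_t/\ell_x$, with time measured in rounds. A *tuning* is a choice of $h$, of a positive sequence $(\beta_t)$ and, for the non-stationary policy, of a finite $M$.

Our upper bounds use a constant $\beta_t=\beta$ and allow any tie-breaking. In our lower bounds, ties at the ceiling 1 are resolved by the unclipped index, so $x_t$ maximizes $I_t$. Some convention is necessary. With very large $\beta_t$ all arms tie, and the tie-breaking rule becomes the whole policy.

## 4 Regret Bounds

We say that $\mathcal X$ has *dimension at most $d$* if there is a constant $A$ such that every $u$-separated subset of a ball of radius $R\ge u$ has at most $A(R/u)^d$ points. Constants $c,C>0$ depend only on $A,d,p$ unless stated otherwise. In this section and the next, $v=0$ and $M=\infty$.

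Let $V_t(x)=\sum_{s<t}k((x,t),z_s)\Delta_s$ be the weighted regret seen from $x$. Call round $t$ *$\epsilon$-good* if
$$V_t(x_t)\le\epsilon W_t(x_t)+2\beta\sqrt{W_t(x_t)}.$$
Round 1 is always $\epsilon$-good. Our first result takes the place of a confidence bound. It asserts approximate optimism at the best arm only.

**Theorem 1.** *Let $\mathcal X$ have dimension at most $d\le p$. Set $\beta=b\sqrt{\ln T}$ and*

- *$h=(T\ln T)^{-1/(d+2)}$ and $\epsilon=C_1h\ln T$, if $d<p$;*
- *$\epsilon=T^{-\alpha}$ and $h=(T\epsilon^2)^{-1/p}$, if $d=p$.*

*For suitable constants $b,C_1,\alpha>0$ and all large $T$, the following holds with probability at least $1-1/T$. Every round $2\le t\le T$ is $\epsilon$-good and satisfies $I_t(x^*)\ge\mu^*-\epsilon$.*

A single good round may have large regret, since a bad arm can inherit a high estimate from distant arms. The total is nevertheless controlled.

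**Lemma 1.** *With these parameters and large $T$, if all rounds are $\epsilon$-good, then*
$$R_T\le C\epsilon T+Ch^{-d}(1+\beta^2/\epsilon).$$

Together these give the regret bound.

**Theorem 2.** *With the same parameters and large $T$,*
$$\mathbb ER_T\le\begin{cases}C(T\ln T)^{(d+1)/(d+2)},&d<p,\\ CT^{1-\alpha}\ln T,&d=p.\end{cases}$$

The original policy is therefore minimax optimal, up to logarithms, on an interval. On a cube of any dimension, the same is true after raising $p$ above $d$.

The optimal rate is out of reach if one insists on the two-sided confidence bound used in [1].

**Proposition 1.** *Let $\mathcal X=[0,1]$, $p=2$, $\beta_t=\beta\ge1$ and $4/T\le h\le2^{-11}$. Suppose that on the noiseless instance $\mu(x)=x$,*
$$|\hat\mu_t(x)-\mu(x)|\le\beta/\sqrt{W_t(x)}\qquad\text{for all }x\text{ and all }2\le t\le T+1.$$
*Then this tuning has worst-case regret at least $cT^{3/4}$.*

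## 5 Spaces on Which Every Tuning Fails

A space has *zero Riesz $p$-capacity* if $\iint D^{-p}\,d\pi\,d\pi=\infty$ for every Borel probability measure $\pi$. This holds when its Hausdorff dimension is below $p$ and fails when it is above $p$. An *equivalent metric* is a metric of diameter at most 1 that lies within constant factors of $D$. When the metric is changed, both the policy and the Lipschitz condition use the new one.

**Theorem 3.** *Let $(\mathcal X,D)$ be any compact metric space of diameter at most 1.*

*(a) If $\mathcal X$ has zero $p$-capacity, then under every equivalent metric there are tunings, depending on $T$, with worst-case expected regret $o(T)$.*

*(b) Otherwise, there are an equivalent metric and a constant $c>0$ for which every tuning has worst-case expected regret at least $cT$, for every $T$.*

*(c) If $\mathcal X\subset\mathbb R^d$ has nonempty interior and $d\ge p+2$, then the lower bound in (b) holds for the Euclidean metric.*

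*Parts (b) and (c) allow any warm-up policy in the first $n$ rounds, with $c$ depending on $\mathcal X$, $p$ and $n$.*

The hard instances are noiseless and consist of one bump of fixed size. A finite space has zero capacity, so the obstruction concerns arm sets that the policy cannot enumerate.

## 6 Regret Under Drift

For the non-stationary policy, time uses up one of the two available dimensions.

**Theorem 4.** *Let $p=2$.*

*(a) If $\mathcal X$ has dimension at most 1, then for every small $v>0$ there is a tuning, independent of $T$, such that*
$$\mathbb ER_T\le Cv^c\,(T+v^{-1/3})\qquad\text{for all }T.$$

*(b) If $\mathcal X$ has Hausdorff dimension greater than 1, there are an equivalent metric and $\delta>0$ with the following property. For every $v>0$ and every tuning with $M<\infty$, some noiseless instance has $R_T/T\to\delta$. If $\mathcal X\subset\mathbb R^d$ has nonempty interior and $d\ge4$, the Euclidean metric has this property.*

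All the experiments in [1] use a one-dimensional arm feature, so they take place at the critical dimension.

## 7 Conclusion

Riesz capacity determines whether Quick-Draw learns under all equivalent metrics. Below the critical dimension, the policy's own sampling limits its bias well enough to give minimax regret. Above it, an equivalent metric can hide a whole region from every tuning.

Three questions remain open. We do not determine the best exponents in the critical cases, and we do not claim they are minimax. We do not settle the stationary policy on the three-dimensional cube with exactly the Euclidean metric. The same gap remains for the non-stationary policy in Euclidean dimensions two and three.

## Appendix A: Proofs

### A.1 Notation and elementary facts

Call round $t$ *clean* if
$$\Big|\sum_{s<t}k((x,t),z_s)(y_s-\mu_t^*+\Delta_s)\Big|\le\frac\beta2\sqrt{W_t(x)}\qquad\text{for all }x.$$
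The factor in parentheses equals $\xi_s+\mu_s^*-\mu_t^*$, where $\xi_s=y_s-\mu(x_s,s)$ is the noise. In a clean round $t\ge2$,
$$\frac{\beta}{2\sqrt{W_t}}\le I_t-\mu_t^*+\frac{V_t}{W_t}\le\frac{3\beta}{2\sqrt{W_t}}.$$

Put $w_t=W_t(x_t^*)$ and $E_t(\epsilon)=V_t(x_t^*)-\epsilon w_t$. The upper bounds all aim at the inequality
$$E_t(\epsilon)\le\tfrac\beta2\sqrt{w_t}.\tag{1}$$
In a clean round, (1) gives $I_t(x_t^*)\ge\mu_t^*-\epsilon$. Since $\mu_t^*-\epsilon\le1$, the played arm satisfies the same bound despite the ceiling. Hence **a clean round satisfying (1) is $\epsilon$-good.** Also, (1) is automatic if $w_t\le4$, $\beta\ge4$ and $\epsilon\ge0$, because $E_t(\epsilon)\le w_t$.

For $\lambda>0$, define the *charges* $q_s=\Delta_s-\epsilon-\lambda\le1$, with positive and negative parts $q_s^\pm$. Since $2\beta\sqrt W\le\lambda W+\beta^2/\lambda$, every $\epsilon$-good round $s$ satisfies
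$$\sum_{s'\le s}k(z_s,z_{s'})q_{s'}\le f:=1+\beta^2/\lambda.\tag{2}$$

For $Y\subset\mathcal Z$, define $\operatorname{cap}_h(Y)^{-1}=\inf_\pi\iint k\,d\pi\,d\pi$, over finitely supported probability measures on $Y$. For a nonempty finite sequence of points $u_i\in Y$ and weights $a_i>0$,
$$\sum_{j\le i}k(u_i,u_j)a_j\le g\ \text{ for all }i\quad\Longrightarrow\quad\sum_ia_i\le2g\operatorname{cap}_h(Y).\tag{3}$$
Indeed, $(\sum_i a_i)^2/\operatorname{cap}_h(Y)\le\sum_{i,j}a_ia_jk(u_i,u_j)\le2g\sum_i a_i$.

Finally, fix an analysis scale $r>0$ and define:

- $\kappa$, the supremum of $\operatorname{cap}_h$ over balls of radius $r$ in $\mathcal Z$;
- $S$, the supremum of $\sum_ik(z,c_i)$ over points $z$ and $(r/2)$-separated sets $\{c_i\}$ at distance greater than $r$ from $z$;
- $m$, the largest size of an $(r/2)$-separated subset of $\mathcal X\times[1,T]$;
- $\theta=2^{3p+2}\kappa S$.

### A.2 Proof of Theorem 1

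We use Lemmas 2–5, which are proved after the theorem. Apply Lemma 5 with $w=T$, $\eta=T^{-1/2}$ and $\Lambda=\ln(2NT^3)$. The net size $N$ is polynomial in $T$. For large $b$, we therefore have $\beta\ge16$, and all rounds are clean with probability at least $1-1/T$. We work on this event and prove (1) by induction on $t$.

*Case $d<p$.* By Lemma 4, we can take $r=C_0h$ with $\theta\le1/72$. We prove (1) at the nondecreasing levels
$$\epsilon_t=16r\log_2\max(1,w_t).$$
We may assume $w_t>4$. By induction, all earlier rounds are $\epsilon_t$-good.

Let $t'$ be the last round with $w_{t'}\le w_t/2$. The sequence $(w_s)$ is nondecreasing with increments at most 1, so $w_{t'}\ge w_t/4>1$. Hence $\epsilon_t-\epsilon_{t'}\ge16r$, and
$$E_{t'}(\epsilon_t)\le E_{t'}(\epsilon_{t'})-16rw_{t'}\le\tfrac\beta2\sqrt{w_t}-4rw_t.$$
Lemma 2(b) now gives $E_t(\epsilon_t)\le\frac\beta2\sqrt{w_t}$. Since $\epsilon_t\le16r\log_2T$, the theorem holds with $C_1=16C_0/\ln2$.

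*Case $d=p$.* Take $r=\epsilon^{p+2}$. As $T\to\infty$,
$$\frac{\ln(2/r)}{\ln(r/h)}\to\frac{\alpha(p+2)}{(1-2\alpha)/p-\alpha(p+2)}.$$
Thus Lemma 4 gives $\theta\le1/72$ for small $\alpha$ and large $T$.

Suppose all earlier rounds are $\epsilon$-good. If $4<w_t\le r^{-2}$, then $2rw_t\le2\sqrt{w_t}$, and Lemma 2(a) gives (1). If $w_t>r^{-2}$, we use that every play with $\Delta_s>\epsilon$ is farther than $\epsilon$ from $x^*$:
$$E_t(\epsilon)\le T(h/\epsilon)^p=1/r\le\sqrt{w_t}.$$
This proves (1) in every case. ∎

**Lemma 2.** *Suppose $\Delta$ is 2-Lipschitz on $\mathcal Z$, $\theta\le1/72$, $\beta\ge16$, $\epsilon\ge0$ and $w_t>4$. Write $k_s=k((x_t^*,t),z_s)$ and $H=2rw_t+\frac\beta4\sqrt{w_t}$.*

*(a) If $J$ is the set of rounds $s<t$ that are not $\epsilon$-good, then $E_t(\epsilon)\le H+\sum_{s\in J}k_s$.*

*(b) If $v=0$, $M=\infty$ and $J=\emptyset$, then $E_t(\epsilon)\le H+\frac12E_{t'}(\epsilon)$ for every $t'\le t$.*

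*Proof.* Take $\lambda=\beta/(8\sqrt{w_t})$ and put $G=\sum_{s<t}k_sq_s^-$. Then $f\le9\beta\sqrt{w_t}$, so $\lambda w_t+\theta f\le\frac\beta4\sqrt{w_t}$. Separate the charges that are at most $2r$, and apply Lemma 3 to the rest. This gives
$$\lambda w_t+\sum_{s<t,\ s\notin J}k_sq_s^+\le\lambda w_t+2rw_t+\theta(f+G)\le H+G/2.$$
Since $E_t(\epsilon)=\lambda w_t+\sum_{s<t}k_sq_s^+-G$, we obtain
$$E_t(\epsilon)\le H-G/2+\sum_{s\in J}k_s,$$
which proves (a).

In case (b), $\sum_{s<t'}k_sq_s\le E_{t'}(\epsilon)$. Bounding the later charges by their positive parts gives
$$E_t(\epsilon)\le E_{t'}(\epsilon)+H+G/2.$$
Averaging the last two displays cancels $G$. ∎

The next lemma is the main step. It shows that the influence of bad plays is at most a small multiple of $f$ plus the influence of nearly optimal plays.

**Lemma 3.** *Suppose $\Delta$ is 2-Lipschitz on $\mathcal Z$. Fix $\epsilon\ge0$, $\lambda>0$ and $n\le T$. Let $P$ be the set of $\epsilon$-good rounds $s\le n$ with $q_s>2r$, and let $G(z)=\sum_{s\le n}k(z,z_s)q_s^-$. Then*
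$$\sum_{s\in P}q_s\le2\kappa mf+\theta\sum_{s\le n}q_s^-,$$
*and every $z$ with $\Delta(z)=0$ satisfies*
$$\sum_{s\in P}k(z,z_s)q_s\le\theta\big(f+G(z)\big).$$

*Proof.* Call a point *remote* if it is farther than $r$ from every $z_s$ with $s\in P$. By the Lipschitz condition, $z$ and all negatively charged plays are remote.

Choose a maximal $(r/2)$-separated subset $\{c_i\}$ of $\{z_s:s\in P\}$. Partition $P$ into sets $P_i$ whose plays lie within $r/2$ of $c_i$. If $z'$ is remote and $s\in P_i$, then $\bar D(z',c_i)\le2\bar D(z',z_s)$, so
$$k(z',z_s)\le2^pk(z',c_i).\tag{4}$$
In (2), discard the positive charges outside $P_i$ and move the negative charges to the right. For $s\in P_i$, this gives
$$\sum_{s'\in P_i,\ s'\le s}k(z_s,z_{s'})q_{s'}\le f+2^pG(c_i).$$
By (3),
$$Q_i:=\sum_{s\in P_i}q_s\le2\kappa\big(f+2^pG(c_i)\big).$$
Summing over $i$ proves the first claim, since $\sum_iG(c_i)\le S\sum_{s\le n}q_s^-$.

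For the second claim, note that one of $\bar D(z,c_i)$ and $\bar D(c_i,z')$ is at least $\bar D(z,z')/2$. Therefore
$$k(z,c_i)k(c_i,z')\le2^pk(z,z')\big[k(z,c_i)+k(c_i,z')\big].$$
Sum this over $i$ and over the negatively charged plays $z'$, weighted by $q^-$. The result is $\sum_ik(z,c_i)G(c_i)\le2^{p+1}SG(z)$. Using (4) again,
$$\sum_{s\in P}k(z,z_s)q_s\le2^p\sum_ik(z,c_i)Q_i\le2^{p+1}\kappa Sf+2^{3p+2}\kappa SG(z).\qquad∎$$

**Lemma 4.** *Let $\mathcal X$ have dimension at most $d\le p$, and let $2h\le r\le1$. If $M=\infty$, then $\kappa m\le Ch^{-d}$ and*
$$\theta\le C(h/r)^{p-d}\quad(d<p),\qquad\theta\le C\frac{\ln(2/r)}{\ln(r/h)}\quad(d=p).$$
*If $d=1$, $p=2$ and $M<\infty$, then the second bound on $\theta$ holds and $\kappa m\le C(1+T/M)h^{-2}$.*

*Proof.* Let $M=\infty$. For $u\le r$, a ball of radius $r$ splits into at most $C(r/u)^d$ sets of diameter at most $u$. By Cauchy–Schwarz, a probability measure $\pi$ on the ball satisfies $(\pi\otimes\pi)\{D\le u\}\ge c(u/r)^d$. As a function of distance, the kernel has $-k'(u)\ge ch^pu^{-p-1}$ for $u\ge h$. Hence
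$$\kappa^{-1}\ge c\int_h^rh^pu^{-p-1}(u/r)^d\,du.$$
This is at least $c(h/r)^d$, with an extra factor $\ln(r/h)$ when $d=p$.

In the definition of $S$, at most $C2^{jd}$ points lie at distance in $(2^jr,2^{j+1}r]$ from $z$. Thus
$$S\le C(h/r)^p\sum_{0\le j\le\log_2(1/r)}2^{-j(p-d)}.$$
Together with $m\le Cr^{-d}$, this proves the stationary claims.

Now let $d=1$, $p=2$ and $M<\infty$. For $u\le1$, cut time into intervals of length $Mu/2$. Within one interval, $u$-separated points have $(u/2)$-separated arms. A ball of radius $R\ge u$ therefore contains at most $CR\min(R,1)/u^2$ such points, and likewise $m\le C(1+T/M)r^{-2}$. The preceding calculations apply with dimension 2. Annuli of radius greater than 1 add to $S$ a geometric series with sum at most $C(h/r)^2$. ∎

**Lemma 5.** *Fix a round $t$, an integer $w$ that always bounds $W_t$, and numbers $\eta\in(0,1]$ and $\Lambda\ge1$. Let $\mathcal X$ have an $(\eta h/p)$-net of size $N$. With probability at least $1-2Nwe^{-\Lambda}$,*
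$$\Big|\sum_{s<t}k((x,t),z_s)\xi_s\Big|\le\big(\sqrt{2\Lambda}+\eta\sqrt w\big)\sqrt{W_t(x)}\qquad\text{for all }x.$$

*Proof.* Fix a net point and write $k_s$ for its weights. By Hoeffding's lemma, $\exp(\zeta\sum k_s\xi_s-\zeta^2\sum k_s^2/8)$ has mean at most 1. Apply Markov's inequality with $\zeta=\pm\sqrt{8\Lambda/j}$ for $j=2,\dots,w$, and take a union bound over these values and the net.

If $W_t\in[j-1,j]$, then $\sum k_s^2\le j$, so $|\sum k_s\xi_s|\le\sqrt{\Lambda j/2}\le\sqrt{\Lambda W_t}$. If $W_t\le1$, the bound $\sqrt{\Lambda W_t}$ is trivial.

The function $\ln k$ is $p/(2h)$-Lipschitz in distance. Moving from any $x$ to its nearest net point thus multiplies each weight by a factor in $[e^{-\eta/2},e^{\eta/2}]$. This at most doubles $W_t$, and it changes the sum by at most $\eta W_t(x)\le\eta\sqrt{wW_t(x)}$. ∎

### A.3 Proof of the stationary regret bounds

**Proof of Lemma 1.** Apply the first claim of Lemma 3 with $\lambda=\epsilon$ and $n=T$. Each $q_s^-$ is at most $2\epsilon$, and each good round outside $P$ has $\Delta_s\le2\epsilon+2r$. So whenever $\theta\le1$,
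$$R_T\le\#\{t\le T:t\text{ is not }\epsilon\text{-good}\}+(4\epsilon+2r)T+2\kappa m(1+\beta^2/\epsilon).\tag{5}$$
The values of $r$ in Section A.2 satisfy $r\le\epsilon$, and Lemma 4 bounds $\kappa m$. ∎

**Proof of Theorem 2.** The exceptional event in Theorem 1 contributes at most 1 to the expected regret. Outside it, Lemma 1 gives $C(Th\ln T+h^{-d-1})$ when $d<p$, and $C\epsilon T\ln T$ when $d=p$. Substituting $h$ and $\epsilon$ gives the result. ∎

**Proof of Proposition 1.** On the instance $\mu(x)=x$, the confidence bound gives
$$1\le I_t(1)\le I_t(x_t)\le x_t+2\beta/\sqrt{W_t(x_t)}.$$
An arm in $[0,3/4]$ is therefore played only when $W_t(x_t)\le64\beta^2$. Each subinterval of $[0,3/4]$ of length $h$ thus receives at most $129\beta^2$ plays. Together, these plays contribute at most $129\beta^2\sum_{j\ge0}(1+j^2)^{-1}$ to $W_{T+1}(0)$.

If $W_{T+1}(0)/\beta^2$ exceeded a large constant, we would have $\hat\mu_{T+1}(0)\ge1/2$, contradicting the confidence bound. Since $W_{T+1}(0)\ge Th^2/2$, it follows that $\beta\ge ch\sqrt T$.

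Now use the noiseless instance $\mu(x)=\epsilon x$, where $\epsilon=\min(1,4\beta/\sqrt{hT})$. Since $\beta^2\ge\beta\ge ch\sqrt T$, we have $\epsilon\ge cT^{-1/4}$.

Suppose at most $2^{-11}T$ plays lie in $[0,1/2]$. The average of each $W_t$ over $[0,1/4]$ is then at most $4\pi h\,2^{-11}T+16h^2T\le hT/64$. Comparing indices gives
$$\beta/\sqrt{W_t(x_t)}\ge8\beta/\sqrt{hT}-\epsilon,$$
so $W_t(x_t)\le hT/16$ in every round. But some interval of length $h$ receives at least $hT/2\ge2$ plays, and the last of them has $W_t(x_t)\ge hT/8$. This contradiction shows that $R_T\ge2^{-12}\epsilon T$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Zero capacity is preserved by equivalent metrics, so it suffices to treat $D$.

First, $h^p\operatorname{cap}_h(\mathcal X)\to0$ as $h\to0$. Otherwise there would be $h_i\to0$ and probability measures $\pi_i$ for which $\iint(h_i^2+D^2)^{-p/2}d\pi_i\,d\pi_i$ is bounded. A weak subsequential limit would obey the same bound for every fixed $h>0$. By monotone convergence, it would have finite Riesz energy, a contradiction.

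Fix $\epsilon\in(0,1)$, and choose $h\le\epsilon$ with $h^p\operatorname{cap}_h(\mathcal X)\le\epsilon^{p+2}$. Put $\Gamma=T(h/\epsilon)^p$ and $\beta=2\sqrt\Gamma$. At any arm, the plays farther than $\epsilon$ have total weight at most $\Gamma$. Hence $E_t(\epsilon)\le\min(w_t,\Gamma)\le\frac\beta2\sqrt{w_t}$.

Apply Lemma 5 with $w=T$, $\eta=\frac12(h/\epsilon)^{p/2}$ and $\Lambda=\ln(2NT^3)$. Here $N$ does not depend on $T$. For large $T$, all rounds are clean, and hence $\epsilon$-good, with probability at least $1-1/T$.

Take $\lambda=\epsilon$ and consider the plays with $q_s>\epsilon$. They are farther than $\epsilon$ from all negatively charged plays, whose total contribution to (2) is therefore at least $-2\epsilon\Gamma$. By (3),
$$R_T\le3\epsilon T+2\operatorname{cap}_h(\mathcal X)\,(1+4\Gamma/\epsilon+2\epsilon\Gamma)\le15\epsilon T+2\operatorname{cap}_h(\mathcal X).$$
This bound is uniform over instances, and $\epsilon$ was arbitrary.

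**A reduction for (b) and (c).** It suffices to find an infinite open set $O$ that contains no minimizer of $W_t$, for any $h$ and any nonempty history. While all payouts are zero, the policy minimizes $W_t$, and so avoids $O$ after the warm-up.

Choose $2n$ disjoint open balls in $O$, with centers $o_i$ and a common radius $\delta\le1$. Without a warm-up, take $n=1$. On the all-zero instance, the warm-up visits at most $n$ of these balls. Some ball $i$ is therefore missed with probability at least $1/2$. On that event, the run on the noiseless instance $\mu(x)=(\delta-\operatorname{dist}(x,o_i))_+$ is identical. Hence $\mathbb ER_T\ge\delta T/2$.

**Part (c).** Let $\psi_a(u)=(a^2+u^2)^{-p/2}$ for $a>0$. In $\mathbb R^d$ with $d\ge p+2$, its Laplacian is
$$\nabla^2\psi_a(|x|)=-p\,\frac{da^2+(d-p-2)|x|^2}{(a^2+|x|^2)^{p/2+2}}<0.$$
For every $M\le\infty$, the function $W_t$ is a positive combination of translates of such functions. It therefore has no interior minimum, and we take $O$ to be the interior of $\mathcal X$.

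**Part (b).** Let $\pi_0$ have finite Riesz energy. It has no atoms, so any point $o_0$ of its support is non-isolated. Choose a compact set $F\not\ni o_0$ of positive measure on which $\int D(x,\cdot)^{-p}d\pi_0(x)$ is bounded. Let $\pi$ be the normalized restriction of $\pi_0$ to $F$.

If $y'\in F$ is nearest to $y\in\mathcal X$, then $D(x,y')\le2D(x,y)$ for all $x\in F$. Hence
$$U:=\sup_{y\in\mathcal X}\int D(x,y)^{-p}d\pi(x)<\infty.$$

Let $O$ be an open ball around $o_0$ at positive distance from $F$. Choose a Lipschitz function $\phi:\mathcal X\to[1/4,1/2]$ equal to $1/4$ on $O$ and $1/2$ on $F$. For $L\ge\max(1,\operatorname{Lip}\phi)$, define
$$D'(x,y)=\min\{LD(x,y),\ \phi(x)+\phi(y)\}.$$
The triangle inequality follows from $\phi\ge0$ and $\phi(x)\le LD(x,y)+\phi(y)$. Also $D/2\le D'\le\min(LD,1)$, so $D'$ is an equivalent metric.

Fix $y\in\mathcal X$ and put $u_0=\phi(y)+1/2\in[3/4,1]$. For $o\in O$ we have $D'(o,y)\le u_0-1/4$. For $x\in F$ we have $D'(x,y)=\min(LD(x,y),u_0)$. Comparing both terms below with $\psi_a(u_0)$ gives
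$$\psi_a(D'(o,y))-\int\psi_a(D'(x,y))\,d\pi(x)\ \ge\ \frac{p/8}{(a^2+1)^{p/2+1}}-\int_0^1\frac{pu\,\pi\{x:D(x,y)\le u/L\}}{(a^2+u^2)^{p/2+1}}\,du.\tag{6}$$
Since $a^2+u^2\ge u^2(a^2+1)$, the last integral is at most $L^{-p}U(a^2+1)^{-p/2-1}$.

Choose $L$ so that $L^{-p}U<p/8$. Then the left side of (6) is positive for all $a$ and $y$. Taking $a=h$ and summing over past plays gives $W_t(o)>\int W_t\,d\pi$ for every $o\in O$. Thus $O$ contains no minimizer. ∎

### A.5 Proof of Theorem 4

**Part (a).** Set
$$M=\lfloor v^{-1/3}\rfloor,\quad\epsilon=M^{-\alpha},\quad r=\epsilon^3,\quad h=\frac1{\epsilon\sqrt M},\quad\beta=b\sqrt{\ln M}.$$
For small $\alpha$ and small $v$, Lemma 4 gives $\theta\le1/72$. The function $\Delta$ is 2-Lipschitz on $\mathcal Z$, because $2vM\le1$.

*Most rounds are clean.* An observation of age $j$ has weight at most $M^2/j^2$. Thus $W_t\le2M^2$, and observations older than $M^2$ have total weight at most 1. By Cauchy–Schwarz,
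$$\sum_{s<t}k((x,t),z_s)|\mu_s^*-\mu_t^*|\le\Big(W_t(x)\sum_{j\ge1}\frac{M^2}{j^2}\min(1,vj)^2\Big)^{1/2}\le\sqrt{3vM^2W_t(x)}.$$
This is at most $\sqrt{W_t(x)}$ for small $v$. Apply Lemma 5 with $w=2M^2$, $\eta=1/M$ and $\Lambda=\ln(4NM^6)$. For large $b$, each round is clean with probability at least $1-M^{-4}$, and $\beta\ge16$.

*Clean rounds restore optimism.* Let $\epsilon_i=\max(1-ir,\epsilon)$. We claim that round $t$ is $\epsilon_i$-good whenever all rounds in $[t-iM^2,t]$ are clean. Every round is 1-good, which covers $i=0$.

For the inductive step, all rounds in $[t-M^2,t)$ are $\epsilon_{i-1}$-good. We check (1) at level $\epsilon_i$, and may assume $w_t>4$. If $w_t\le r^{-2}$, Lemma 2(a) gives
$$E_t(\epsilon_i)\le E_t(\epsilon_{i-1})+rw_t\le3rw_t+\tfrac\beta4\sqrt{w_t}+1\le\tfrac\beta2\sqrt{w_t}.$$
Now suppose $w_t>r^{-2}$. A play of age $j$ with $\Delta_s>\epsilon$ lies at distance at least $\max(\epsilon/2,j/M)$ from $(x_t^*,t)$. Hence
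$$E_t(\epsilon_i)\le\sum_{j\ge1}\frac{2h^2}{\epsilon^2/4+j^2/M^2}\le\frac{2\pi h^2M}{\epsilon}=\frac{2\pi}r\le\tfrac\beta2\sqrt{w_t}.$$
This proves the claim.

*Regret.* Take $i=\lceil1/r\rceil$, so that $\epsilon_i=\epsilon$ and $iM^2+1\le M^3$. Each round then fails to be $\epsilon$-good with probability at most $1/M$. The derivation of (5) applies on $\mathcal Z$, so Lemma 4 gives
$$\mathbb ER_T\le\frac TM+6\epsilon T+C\Big(1+\frac TM\Big)\epsilon^2M\Big(1+\frac{\beta^2}\epsilon\Big)\le C(T+M)M^{-\alpha}\ln M.$$
This proves (a) with $c=\alpha/4$.

**Part (b).** We use Frostman's lemma for compact metric spaces [17, Theorem 8.17]. If $0<\sigma<\dim_H\mathcal X$, it provides a probability measure $\pi_0$ and a constant $C$ such that every ball of radius $u$ has mass at most $Cu^\sigma$.

Take $\sigma>1$. Choose $o_0$ in the support of $\pi_0$ and a compact set $F\not\ni o_0$ of positive measure. Construct $\pi$, $O$ and $D'$ as in Section A.4. In the rest of the proof, $C$ may depend on $\pi$, but not on the tuning.

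An observation of age $j$ has weight $h^2\psi_{a_j}(D')$, where $a_j^2=h^2+j^2/M^2$. Put $\Sigma=\sum_{j\ge1}(a_j^2+1)^{-2}<\infty$. For $0<u\le1$ and $l=\lfloor1/u\rfloor$, we have $a_j^2+u^2\ge u^2(a_{lj}^2+1)$. The terms of $\Sigma$ decrease, so
$$\sum_{j\ge1}(a_j^2+u^2)^{-2}\le u^{-4}\Sigma/l\le2u^{-3}\Sigma.$$
Summing (6) over past plays gives, for $o\in O$,
$$h^{-2}\Big(W_t(o)-\int W_t\,d\pi\Big)\ge\frac14\sum_{j<t}(a_j^2+1)^{-2}-CL^{-\sigma}\Sigma\int_0^1u^{\sigma-2}\,du.$$
The integral is finite because $\sigma>1$. Choose $L$, independently of the tuning, so that the last term is at most $\Sigma/8$. The right side is then positive for all $t\ge t_0$, where $t_0$ depends only on $h$ and $M$. From round $t_0$ on, $O$ contains no minimizer of $W_t$. In the Euclidean case with $d\ge4$, the proof of Theorem 3(c) gives the same conclusion with $t_0=2$.

Fix an open ball in $O$ with center $o$ and radius $\delta\le1$, and use the noiseless instance
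$$\mu(x,t)=\min\big\{v(t-t_0)_+,\ (\delta-\operatorname{dist}(x,o))_+\big\}.$$
By induction, every observed payout is zero and the policy never enters $O$ from round $t_0$ on. The regret equals $\delta$ in every round after $t_0+\delta/v$, so $R_T/T\to\delta$. ∎
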